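# A Coda to an Ode: How an ODEtoODE Forgets Its Input

Claude

*Autonomous unpublished manuscript*

## Abstract

An ODEtoODE is a Neural ODE whose weights follow a flow on the orthogonal group $\mathcal O(d)$. Its gradients are stable on a unit time interval. We ask what it computes on a long one. With the absolute-value activation and isospectral weights, gradients explode at the largest possible rate, and the rescaled state converges to a fixed point of $y\mapsto|W_\infty y|$, where $W_\infty$ is the limit of the weights. Our main result determines the speed of this collapse for frozen Haar-distributed weights, at all times. With high probability, the image of the nonnegative orthant at time $t$ has angular radius
$$\Big(\frac1t+\frac1d\Big)e^{-\gamma t}$$
around a single ray, up to powers of $\log d$. The rate $\gamma$ is explicit and of order $d^{-2}$. The initial $1/t$ decay is a nonlinear effect: the linearized flow needs time $d^2$ to contract at all in the worst case. The discretized flow is Douglas–Rachford splitting for a symmetric zero-sum game. We therefore also obtain matching upper and lower bounds, up to logarithms, for the entire run of that algorithm on a random game.

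## 1 Introduction

A Neural ODE [8] replaces a stack of residual layers by a differential equation. In the ODEtoODE architecture of Choromanski et al. [9], the weights solve a second equation:
$$\dot x_t=|W_tx_t|,\qquad \dot W_t=W_t\,b_\psi(t,W_t),\qquad W_0\in\mathcal O(d). \tag{1}$$
Here $b_\psi$ is skew-symmetric, so $W_t$ stays orthogonal. The entrywise absolute value is the activation proposed in [9]. An **ISO-ODEtoODE** uses the double-bracket field $b_\psi=[W^\top QW,N]$, with $Q$ and $N$ symmetric. The matrix $W_0$ is either learned or drawn from Haar measure.

The gradient lemma of [9] is proved for the horizon $T=1$. It says that backpropagation changes gradient norms by a factor between $1/e$ and $e$. On a general horizon, the same argument gives $e^{-T}$ and $e^T$. This leaves a basic question open: *what does an ODEtoODE converge to, and for how long does it remember its input?*

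The first half has a classical answer in disguise. By a theorem of Broyden [6], the map $y\mapsto|Wy|$ has a positive fixed vector for every orthogonal $W$, and this vector solves a matrix game. The second half is harder. The fixed vector lies very close to many kinks of the activation, so linearization gives the wrong answer. The same weights are used throughout, so there is no fresh randomness at large depth.

Our contributions are the following.

- **Long horizons.** Every ISO-ODEtoODE attains the upper bound $e^T$ up to a constant, and its rescaled state converges (Lemma 4.1).
- **The collapse law.** For frozen Haar weights we determine the worst-case angle to the limiting ray at every time, up to logarithms. The result covers the flow, its Euler discretizations, and the weight-tied network $y\mapsto|Wy|$ (Theorem 1). For the uniform input and $t\le d^{1/5}$ we remove the logarithms (Theorem 2).
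- **Random games.** On the associated random game, the residual of plain Douglas–Rachford splitting is $\tilde O(t^{-3/2})$ for $t\le d$ (Corollary 4.2). Its worst-case rate is $t^{-1/2}$ [10], and the optimal worst-case rate for nonexpansive maps is $t^{-1}$ [21].

The proofs are in the Appendix. Sec. 5 states what remains open.

## 2 Related work

**Matrix flows.** The double-bracket flow is a gradient flow [5], and its convergence is well understood [14]. Its link to linear programming motivates [9]. The link used here concerns the other half of (1), the flow of the activations.

**Orthogonal matrices and games.** Broyden [6] derived Farkas' lemma from his theorem through the Cayley transform. Iterations that combine a Cayley transform with an absolute value are known as modulus methods [2]. They are instances of the splitting methods of [18], which also underlie self-dual conic solvers [20]. We claim no novelty for this dictionary. Brandl [4] used sign symmetry to find the distribution of the support in random symmetric games, and our Lemma 1 uses a similar symmetry.

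**First-order methods on random instances.** Local linear convergence of splitting methods is known in great generality [11]. Exact average-case rates are known for unconstrained bilinear games, where the dynamics is linear [12]. With constraints, Anagnostides and Sandholm [1] prove smoothed iteration bounds polynomial in the dimension. Xiong [26] shows that restarted PDHG identifies the optimal basis of a Gaussian linear program in $\tilde O(n^{2.5})$ iterations, and then converges linearly. These are upper bounds obtained through condition numbers. Their algorithms and ensembles differ from ours, so neither result formally contains the other. We know of no earlier matching bounds for the whole trajectory of a splitting method on a constrained random game.

**Signal propagation.** In infinitely wide critical ReLU networks with independent layers, the angle between two fixed inputs decays like the inverse depth [13]. Conditioning arguments [3, 27] treat tied weights at fixed depth. For message passing in spiked models they reach almost linearly many iterations, along one trajectory [17]. The upper bound in Theorem 2 follows this approach. Theorem 1 holds for all nonnegative inputs at once and at all depths, and it needs a different argument.

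**Restricted isometries.** Our main estimate adapts the chaining method of Rudelson and Vershynin [24]. Charles, Yap and Rozell [7] used restricted isometries to study the memory of linear orthogonal recurrent networks. Our lower bound borrows cell counting from one-bit sensing [15].

## 3 ODEtoODEs on long horizons

### 3.1 Rescaling and discretizing

The rescaled state $y(t)=e^{-t}x_t$ satisfies
$$\dot y=|W_ty|-y. \tag{2}$$
Suppose that the weights are frozen at $W$. The Euler scheme $x_{n+1}=x_n+\eta|Wx_n|$, divided by $(1+\eta)^n$, becomes
$$y_{n+1}=(1-\lambda)y_n+\lambda|Wy_n|,\qquad \lambda=\eta/(1+\eta). \tag{3}$$
We allow every $\lambda\in(0,1]$ and write $y(t)=y_{\lfloor t/\lambda\rfloor}$. The value $\lambda=1$ gives a weight-tied network without skip connections. By $\lambda=0$ we mean the flow (2) with $W_t=W$.

### 3.2 The game behind the main flow

Broyden's theorem [6] states that for every $W\in\mathcal O(d)$ there is a unique diagonal sign matrix $S$ such that $U=SW$ fixes a vector with strictly positive entries. Let $p$ be such a vector, of unit length. Then $|Wy|=|Uy|$ for all $y$, and $|Wp|=p$.

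If $I+W$ is invertible, then $A=(I-W)(I+W)^{-1}$ is skew-symmetric. For $y=(I+A)u$ we have $Wy=(I-A)u$. Since $\langle u,Au\rangle=0$,
$$|Wy|=y\iff u\ge0\ \text{ and }\ Au\ge0 .$$
So fixed rays correspond to optimal strategies of the symmetric game with payoff matrix $A^\top$. Moreover, $W=2(I+A)^{-1}-I$, and $|\cdot|$ is the reflection through the orthant. Hence (3) is Douglas–Rachford splitting for $\lambda=1/2$ and Peaceman–Rachford splitting for $\lambda=1$.

## 4 Theoretical results

### 4.1 Gradients of ISO-ODEtoODEs explode at the maximal rate

**Lemma 4.1.** *In every ISO-ODEtoODE, $W_t$ converges exponentially fast to some $W_\infty$. For every input, $e^{-t}x_t$ converges to a solution of $|W_\infty y|=y$.*

*If $x_0$ has a positive entry, this limit is nonzero. In that case let $p$ be a Broyden vector of $W_\infty$, and let $\mathcal L=\langle p,x_T\rangle$. There is $c_0>0$, independent of $T$, such that*
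$$\Big\|\frac{\partial\mathcal L}{\partial x_0}\Big\|\ge c_0\,e^T\,\Big\|\frac{\partial\mathcal L}{\partial x_T}\Big\|$$
*for all large $T$ at which the left side exists.*

Rescaling removes this growth. It does not change directions, to which we now turn.

### 4.2 The collapse law

Let $W$ be Haar-distributed on $\mathcal O(d)$. Almost surely $p$ is unique. Define the **aperture**
$$\Delta(t)=\sup\{\angle(y(t),p):\ y(0)\ge0,\ y(0)\ne0\}.$$
Let $\theta_1$ be the smallest positive eigenangle of $U$, and put
$$\gamma=-\lambda^{-1}\log|1-\lambda+\lambda e^{i\theta_1}|\quad(\lambda>0),\qquad \gamma=1-\cos\theta_1\quad(\lambda=0).$$
By Lemma 1 below and the classical scaling limit of low eigenangles [16], $d\theta_1$ converges in law to a positive random variable. Thus $\gamma$ is of order $(1-\lambda)d^{-2}$.

Throughout, $L=\log d$, and $c,C$ denote positive absolute constants. "With high probability" means with probability tending to one as $d\to\infty$, uniformly in the deterministic parameter $\lambda\in[0,1]$.

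**Theorem 1.** *With high probability, for all $t\ge1$,*
$$L^{-5}\Big(\frac1t+\frac1d\Big)e^{-\gamma t}\ \le\ \Delta(t)\ \le\ L^{85}\Big(\frac1t+\frac1d\Big)e^{-\gamma t}.$$

We have not optimized the powers of $L$. For the flow there are three regimes. The aperture falls like $1/t$ until time $d$, stays near $1/d$ until time $d^2$, and then decays exponentially. For $\lambda=1$ the plateau lasts forever. That network has an orthogonal Jacobian almost everywhere, yet it folds the orthant into a cone of aperture $\tilde O(1/d)$ within $d$ layers.

**Theorem 2.** *Let $y(0)=\mathbf 1/\sqrt d$. With high probability,*
$$\angle(y(t),p)\ge c/t\quad(1\le t\le d/L^2),\qquad \angle(y(t),p)\le C/t\quad(1\le t\le d^{1/5}).$$

**Corollary 4.2.** *Let $\lambda\le1/2$. With high probability, for all $y(0)\ge0$ and $1\le t\le d$,*
$$\big\||Wy(t)|-y(t)\big\|\le L^{85}\,t^{-3/2}\,\|y(0)\|.$$

These statements survive conditioning on $\det W=1$, an event of probability $1/2$. On that event the game of Sec. 3.2 is almost surely defined.

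**Moving weights.** Consider an ISO-ODEtoODE with independent $W_0,Q,N$, where $W_0$ is Haar and the law of $Q$ is invariant under orthogonal conjugation. Replacing $(W_0,Q)$ by $(OW_0,OQO^\top)$ replaces $W_t$ by $OW_t$, so $W_\infty$ is Haar. Theorem 1 therefore describes its aperture $\Delta$. For $x_0\ge0$, fact (B2) in the Appendix gives
$$\operatorname{dist}\big(y(t_0+t),\mathbb R_+p\big)\le\Big(\Delta(t)+\int_{t_0}^\infty\|W_\tau-W_\infty\|\,d\tau\Big)\|x_0\|.$$

**Why the rate is $1/t$.** The linearized flow $e^{t(U-I)}$ has norm $e^{-\gamma t}$ on $p^\perp$, so it cannot explain the first regime. Heuristically, at angle $\delta$ from $p$, about $\delta d$ entries of $Uy$ are negative. Reflecting them raises $\langle p,y\rangle$ at rate $\delta^3$, which suggests $\dot\delta\approx-\delta^2$. The proof must exclude exceptional inputs that avoid these reflections. We show that such an input would move almost linearly for a long time, and that every linear trajectory either decays or crosses many kinks.

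## 5 Conclusion

On a long horizon, an ISO-ODEtoODE approaches a fixed point determined by its limiting weights. For Haar weights we have found how quickly the input is forgotten, at every time and up to logarithms. We expect that the logarithms in Theorem 1 can be replaced by factors bounded in probability, but we do not prove this. We also do not bound the length of the isospectral transient in terms of $d$, or treat biases and nonconvergent gated flows.

## 6 Broader impact

This work is theoretical and reports no experiments.

**Stable architectures.** Orthogonal weights and a slope of $\pm1$ do not keep inputs apart. Theorem 1 gives the angular resolution that a readout needs at a given depth.

**Splitting methods.** In this ensemble, the constraints speed up the early iterations. Analyses based on the local linear rate miss this effect.

## References

[1] I. Anagnostides, T. Sandholm. Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636, 2024.

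[2] Z.-Z. Bai. Modulus-based matrix splitting iteration methods for linear complementarity problems. *Numer. Linear Algebra Appl.* 17, 2010.

[3] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325, 2014.

[4] F. Brandl. The distribution of optimal strategies in symmetric zero-sum games. *Games Econ. Behav.* 104, 2017.

[5] R. W. Brockett. Dynamical systems that sort lists, diagonalize matrices, and solve linear programming problems. *Linear Algebra Appl.* 146, 1991.

[6] C. G. Broyden. A simple algebraic proof of Farkas's lemma and related theorems. *Optim. Methods Softw.* 8, 1998.

[7] A. Charles, H. L. Yap, C. Rozell. Short-term memory capacity in networks via the restricted isometry property. *Neural Comput.* 26, 2014.

[8] T. Q. Chen, Y. Rubanova, J. Bettencourt, D. Duvenaud. Neural ordinary differential equations. *NeurIPS*, 2018.

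[9] K. Choromanski, J. Q. Davis, V. Likhosherstov, X. Song, J.-J. Slotine, J. Varley, H. Lee, A. Weller, V. Sindhwani. An Ode to an ODE. arXiv:2006.11421, 2020.

[10] D. Davis, W. Yin. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*, Springer, 2016.

[11] L. Ding, H. Lu, J. Yang. On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054, 2026.

[12] C. Domingo-Enrich, F. Pedregosa, D. Scieur. Average-case acceleration for bilinear games and normal matrices. *ICLR*, 2021.

[13] S. Hayou, A. Doucet, J. Rousseau. On the impact of the activation function on deep neural networks training. *ICML*, 2019.

[14] U. Helmke, J. B. Moore. *Optimization and Dynamical Systems*. Springer, 1994.

[15] L. Jacques, J. Laska, P. Boufounos, R. Baraniuk. Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors. *IEEE Trans. Inf. Theory* 59, 2013.

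[16] N. Katz, P. Sarnak. *Random Matrices, Frobenius Eigenvalues, and Monodromy*. AMS, 1999.

[17] G. Li, Y. Wei. A non-asymptotic framework for approximate message passing in spiked models. arXiv:2208.03313, 2022.

[18] P.-L. Lions, B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* 16, 1979.

[19] E. Meckes. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge University Press, 2019.

[20] B. O'Donoghue, E. Chu, N. Parikh, S. Boyd. Conic optimization via operator splitting and homogeneous self-dual embedding. *J. Optim. Theory Appl.* 169, 2016.

[21] J. Park, E. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.

[22] G. Pisier. Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206, 1986.

[23] M. Rudelson. Random vectors in the isotropic position. *J. Funct. Anal.* 164, 1999.

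[24] M. Rudelson, R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Comm. Pure Appl. Math.* 61, 2008.

[25] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[26] Z. Xiong. High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728, 2025.

[27] G. Yang. Wide feedforward or recurrent neural networks of any architecture are Gaussian processes. *NeurIPS*, 2019.

# APPENDIX: A Coda to an Ode

## 7 Basic facts

Fix $W$, with $U$ and $p$ as in Sec. 3.2. Put $P=I-pp^\top$, $M=(1-\lambda)I+\lambda U$, $p_{\min}=\min_ip_i$ and $a^-=\max(-a,0)$. Along (3), define
$$\alpha_n=\langle p,y_n\rangle,\qquad z_n=Py_n,\qquad \vartheta_n=\angle(y_n,p),$$
$$w_n=2(Uy_n)^-,\qquad r_n=|Uy_n|-y_n=(U-I)z_n+w_n .$$
Since $y_{n+1}=My_n+\lambda w_n$ and $|Uy_n|$ has the same norm as $y_n$,
$$\alpha_{n+1}=\alpha_n+\lambda\langle p,w_n\rangle,\qquad z_{n+1}=Mz_n+\lambda Pw_n,\qquad \|y_{n+1}\|^2=\|y_n\|^2-\lambda(1-\lambda)\|r_n\|^2. \tag{4}$$

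**(B1)** The sequence $\alpha_n$ is nondecreasing and $\|y_n\|$ is nonincreasing. If $\alpha_0>0$, then $\vartheta_n$ is nonincreasing and
$$\|z_{n+1}\|^2\le\|z_n\|^2-\lambda(1-\lambda)\|r_n\|^2-2\lambda\alpha_n\langle p,w_n\rangle. \tag{5}$$

**(B2)** The update (3) is 1-Lipschitz, so $\|r_n\|$ is nonincreasing. For the same reason, two trajectories from one unit vector, with weights $W_\tau$ and $W'_\tau$, are within $\int_0^t\|W_\tau-W'_\tau\|\,d\tau$ of each other at time $t$.

**(B3)** On the unit ball, the vector field in (2) is 2-Lipschitz and has norm at most 2. One Euler step therefore has error at most $2\lambda^2$. For a unit input, the scheme and the flow differ by at most $2\lambda(1+t)$ at time $t$.

Letting $\lambda\to0$ gives the analogues of (4), (B1) and (B2) for the flow.

## 8 Proof of Lemma 4.1

The matrix flow is the gradient flow of $\operatorname{tr}(W^\top QWN)$. At a critical point, $H=W^\top QW$ commutes with $N$. In a common eigenbasis, the Hessian in the direction $WX$ is
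$$-\sum_{i,j}(H_{ii}-H_{jj})(N_{ii}-N_{jj})X_{ij}^2 .$$
Its kernel is spanned by the skew-symmetric $X$ that commute with $H$ or with $N$. This is the tangent space of the manifold of critical points $\{O_1WO_2\}$, where $O_1$ and $O_2$ are orthogonal and commute with $Q$ and $N$ respectively. So the function is Morse–Bott on a compact manifold, and its gradient trajectories converge exponentially [14]. In particular, $\epsilon(t)=\int_t^\infty\|W_\tau-W_\infty\|\,d\tau$ tends to zero.

A trajectory with frozen weights $W_\infty$ is bounded, and $\int\|r\|^2<\infty$ by (4). Hence it has a fixed point as a cluster point. Its distance to that point is nonincreasing, so it converges. By (B2), the true trajectory stays within $\epsilon(t_0)\|x_0\|$ of the frozen trajectory started at $y(t_0)$. Since $t_0$ is arbitrary, $y(t)$ converges to a fixed point.

Suppose that $x_0$ has a positive entry, and put $a(t)=\langle p,x_t\rangle$. All entries of $x_t$ are nondecreasing, so $\dot a\ge p_{\min}\|x_t\|$ is bounded away from zero and $a\to\infty$. For large $t$,
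$$\|x_t\|\le\|x_0\|+\frac{a(t)-a(0)}{p_{\min}}\le\frac{2a(t)}{p_{\min}} .$$
With $U=SW_\infty$, it follows that
$$\dot a\ge\langle p,Ux_t\rangle-\|W_t-W_\infty\|\,\|x_t\|\ge a\big(1-2\|W_t-W_\infty\|/p_{\min}\big).$$
Thus $\liminf e^{-t}a(t)>0$. Finally, $\mathcal L$ is positively homogeneous in $x_0$, so $\langle\partial\mathcal L/\partial x_0,x_0\rangle=a(T)$, whereas $\|\partial\mathcal L/\partial x_T\|=1$. ∎

## 9 Proof of Theorem 1

The proof uses five lemmas. We take $d$ large throughout. Dudley's inequality, Maurey's empirical method, the VC inequality and concentration on the rotation group are used in their standard forms [25].

**Lemma 1.** *For Haar $W$, the vector $p$ is almost surely unique, and $U$ has the law of $DVRV^\top D$. Here:*

- *$V$ is Haar on $\mathcal O(d)$, $D=\operatorname{diag}(\operatorname{sign}Ve_1)$ and $p=|Ve_1|$;*
- *$R$ is the real normal form of an independent Haar matrix of determinant $(-1)^{d-1}$, with $Re_1=e_1$ and with rotation blocks ordered by their angles $\theta_1\le\theta_2\le\cdots$.*

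*With high probability the following hold.*

*(a) $p_{\min}\ge d^{-3/2}/L$ and $\langle p,\mathbf 1\rangle\ge\sqrt d/2$. For every $u\in[L^2/d,1]$, at least $cud$ of the numbers $\sqrt d\,p_i$ lie in $(u/2,u]$, and at most $Cud$ lie in $(0,u]$.*

*(b) Every arc of length $\ell$ contains $(d-1)\ell/2\pi+O(L)$ of the eigenvalues $u_1,\dots,u_{d-1}$ of $U|_{p^\perp}$.*

*Proof.* Let $B$ be a measurable set of matrices with a positive fixed vector. Uniqueness of $S$ gives
$$\mathbb P(U\in B)=\sum_{S'}\mathbb P(S'W\in B)=2^d\,\mathbb P(W\in B).$$
So $U$ is a Haar matrix conditioned to have a positive fixed vector. The fixed space of a Haar matrix is almost surely a line if the determinant is $(-1)^{d-1}$, and zero otherwise. Conjugation by sign matrices permutes the orthants transitively. This gives the representation.

Since $p$ is the normalized absolute value of a Gaussian vector, (a) follows from a union bound for the minimum and from Chernoff bounds on a geometric grid of values of $u$.

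The eigenangles in $(0,\pi)$ form a determinantal process with kernel $\sigma(x-y)-\sigma(x+y)$, where $\sigma(x)=\sin((d-1)x/2)/(2\pi\sin(x/2))$. The number in $(0,\theta]$ is distributed as a sum of independent Bernoulli variables, with mean $d\theta/2\pi+O(L)$ and variance $O(L)$ [19]. Bernstein's inequality on a grid of mesh $1/d$ gives (b). ∎

In Lemmas 2–4 we condition on $p$ and $R$ satisfying (a) and (b). The law of $U$ is then invariant under conjugation by $\mathcal O(p^\perp)$. Let $v_j$ be orthonormal eigenvectors for the $u_j$, and let $\nu=\max_{i,j}|v_j(i)|$. Their real and imaginary parts are multiples of uniform unit vectors in $p^\perp$. Hence $\nu\le C\sqrt{L/d}$, both in expectation and with high probability.

**Signals.** Assume in Lemmas 2–4 that $\lambda\ge d^{-5}$, and set
$$s=d/L^8,\qquad \bar n=\lfloor s/\lambda\rfloor\le d^6 .$$
A *signal* is a sequence $\phi=(\phi_n)_{0\le n<\bar n}$ in $\mathbb R^d$. We view it as a function of pairs $(i,n)$ and give each pair mass $\lambda$. Integrals, inner products and the norms $\|\phi\|_1,\|\phi\|_2$ refer to this measure. Define
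$$\|\phi\|_*^2=\|\phi\|_2^2+\|\phi\|_1^2/s,\qquad \mathcal K=\{\phi:\|\phi\|_*\le1\}.$$
For disjoint sets $I$ we have $\sum_I\|\phi\mathbf 1_I\|_*^2\le\|\phi\|_*^2$. For $z\perp p$ and a signal $\psi$, define the free and forced responses
$$(\mathcal Fz)_n=UM^nz,\qquad(\mathcal G\psi)_n=\lambda\sum_{m<n}UM^{n-1-m}P\psi_m .$$
Let $g=\sup_{\phi,\psi\in\mathcal K}\langle\phi,\mathcal G\psi\rangle$.

**Lemma 2 (sparse forcing has little echo).** *With high probability, $g\le1/12$. Moreover, with $\mu_j=1-\lambda+\lambda u_j$ and $\hat\psi_j=\lambda\sum_m\mu_j^m\psi_m$,*
$$\Big\|\lambda\sum_mM^mP\psi_m\Big\|^2\le(1+2g)\|\psi\|_*^2,\qquad \langle\psi,\mathcal Fz\rangle\le\sqrt{1+2g}\,\|\psi\|_*\|z\|, \tag{6}$$
$$\sum_j\|\hat\psi_j\|^2\le2(d-1)\|\psi\|_2^2 . \tag{7}$$

*Proof.* **Energy.** Let $\zeta_0=0$ and $\zeta_{n+1}=(1-\lambda)\zeta_n+\lambda(U\zeta_n+P\psi_n)$. Then $U\zeta_n=(\mathcal G\psi)_n$. By convexity,
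$$\|\zeta_{n+1}\|^2\le\|\zeta_n\|^2+2\lambda\langle\psi_n,U\zeta_n\rangle+\lambda\|\psi_n\|^2 .$$
Summing over $n$ and reversing time gives the first bound in (6). Replacing $U$ by $U^\top$ turns $\mathcal G$ into its time-reversed adjoint, which leaves $g$ unchanged. So the first bound also holds for $M^\top$, and this gives the second.

**The mean.** By invariance, $\mathbb E\mathcal G=\bar{\mathcal G}P$, where
$$(\bar{\mathcal G}\psi)_n=\lambda\sum_{m<n}\kappa_{n-1-m}\psi_m,\qquad\kappa_l=\frac1{d-1}\sum_ju_j\mu_j^l .$$
Conjugating this convolution by the weights $(1+1/\bar n)^n$ and applying Plancherel gives
$$\|\bar{\mathcal G}\|_{2\to2}\le e\sup_{|\omega|=1+1/\bar n}\Big|\frac1{d-1}\sum_j\frac{u_j}{\xi-u_j}\Big|,\qquad \xi=\frac{\omega-1+\lambda}\lambda .$$
Here $|\xi|\ge1+1/s$. On the unit circle, the function $u/(\xi-u)$ has mean zero and total variation $2\pi|\xi|/(|\xi|^2-1)\le2\pi s$. Integration by parts and (b) give $\|\bar{\mathcal G}\|_{2\to2}\le CsL/d=CL^{-7}$. Now repeat the energy computation with the scalar $u_j$ in place of $U$ and without $P$. Averaging over $j$ gives (7).

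**The fluctuation.** Define
$$\mathcal H_U(\phi,\psi)=\lambda^2\sum_{n,m}\langle\phi_n,UM^{n+m}P\psi_m\rangle=\sum_ju_j(\hat\phi_j^\top v_j)(v_j^*\hat\psi_j),$$
and let $Z=\sup_{\mathcal K\times\mathcal K}|\mathcal H_U-\mathbb E\mathcal H_U|$. Partition $\{m<n\}$ into products of the left and right halves of dyadic intervals. On each product, $\langle\phi,\mathcal G\psi\rangle$ is a value of $\mathcal H_U$, after shifting $\phi$ and reversing $\psi$. There are $O(L)$ dyadic levels, and the intervals within a level are disjoint. By Cauchy–Schwarz,
$$g\le CL^{-7}+CLZ. \tag{8}$$

To bound $Z$ we use a group version of the Maurey–Pisier interpolation [22]. Let $X$ be the principal logarithm of an independent Haar rotation of $p^\perp$, with $Xp=0$. Put $U_\tau=e^{\tau X}Ue^{-\tau X}$. Then $\mathbb E_X\mathcal H_{U_1}=\mathbb E\mathcal H_U$, and $(U_\tau,X)$ has the law of $(U,X)$ for each $\tau$. Jensen's inequality and integration over $\tau\in[0,1]$ give
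$$\mathbb EZ\le\mathbb E\sup_{\mathcal K\times\mathcal K}\big|\partial_\tau\mathcal H_{U_\tau}|_{\tau=0}\big| .$$
The derivative is a sum of two terms. The first is
$$\operatorname{tr}\big(XB(\phi,\psi)\big),\qquad B(\phi,\psi)=\sum_ju_j(v_j^*\hat\psi_j)\,v_j\hat\phi_j^\top .$$
The second is the same expression for $U^\top$, with $\phi$ and $\psi$ exchanged. It suffices to treat the first.

The law of $X$ is conjugation invariant, and $\|X\|\le\pi$. By concentration on the rotation group, $\operatorname{tr}(XB)$ is centered and subgaussian, with norm at most $C\|B\|_F/\sqrt d$. We have $\|B\|_F^2=\sum_j|v_j^*\hat\psi_j|^2\|\hat\phi_j\|^2$. Introduce the seminorm
$$[\phi]=\max_j\max\big(\|\hat\phi_j\|,\ |v_j^*\hat\phi_j|/\nu\big)\le\|\phi\|_1 .$$
The first bound in (6) says that $\sum_j|v_j^*\hat\psi_j|^2\le1+2g$ on $\mathcal K$. Together with (7), this gives, on $\mathcal K\times\mathcal K$,
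$$\|B(\phi,\psi)-B(\phi',\psi')\|_F\le\sqrt{1+2g}\,[\phi-\phi']+\sqrt{2d}\,\nu\,[\psi-\psi'] .$$

The set $\mathcal K/\sqrt s$ lies in the convex hull of the $2d\bar n$ atoms $\pm\lambda^{-1}\mathbf 1_{(i,n)}$. Consider a sum of $k$ atoms with random signs. Its seminorm is a maximum of fewer than $2d$ Euclidean norms, each of a signed sum of $k$ vectors of length at most one. Its expectation is therefore at most $C\sqrt{kL}$. By Maurey's method, the logarithm of the $\varepsilon$-covering number of $\mathcal K$ in $[\cdot]$ is at most $CsL^2/\varepsilon^2$. For $\varepsilon<d^{-4}$ we use the volume bound $d^7\log(1+2\sqrt s/\varepsilon)$ instead. The entropy integral is thus at most $C\sqrt s\,L^2$.

Dudley's inequality, applied conditionally on $U$, yields
$$\mathbb EZ\le C\sqrt{s/d}\;L^2\;\mathbb E\big(\sqrt{1+2g}+\sqrt d\,\nu\big)\le CL^{-2}\big(\mathbb Eg+\sqrt L\big).$$
Since $g\le s$, its mean is finite. Then (8) gives $\mathbb Eg\le CL^{-1/2}$, and Markov's inequality finishes the proof. ∎

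Call $\delta$ a *scale* if it is a power of two in $[L^{46}/d,1]$. For a scale $\delta$, put
$$J=\{i:\sqrt d\,p_i\le\delta L^{-5}\},\qquad n_0=\lceil L^{17}/(\lambda\delta)\rceil,\qquad\Gamma=J\times\{0,\dots,n_0-1\}.$$
By (a), $|J|\asymp\delta dL^{-5}$. So $\Gamma$ has measure $Kd$, where $K\asymp L^{12}$.

**Lemma 3 (linear trajectories cross the kinks).** *With high probability, the following holds for every scale and every unit vector $z\perp p$ with $\|M^{n_0}z\|\ge1/4$. The average of $(\mathcal Fz)^-$ over $\Gamma$ is at least $cL^{-4}/\sqrt d$.*

*Proof.* Write $f=\mathcal Fz$. There are $O(L)$ scales, so we may discard probability $O(L^{-2})$ for each.

**The signal is visible on $\Gamma$.** The Gram matrix of $(Pe_i)_{i\in J}$ is $I-p_Jp_J^\top\succeq I/2$. Let $\Pi$ be the projection onto their span. Then
$$\int_\Gamma f^2\ge\frac\lambda2\sum_{n<n_0}\|\Pi M^nUz\|^2 .$$
By invariance we may fix $U$, and take the range of $\Pi$ to be spanned by $|J|$ independent vectors $\xi_i\sim\mathcal N(0,P/d)$. With probability $1-e^{-cd}$ we have $\sum_i\xi_i\xi_i^\top\preceq9\Pi$. Put
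$$Y_i=\lambda\sum_{n<n_0}(M^\top)^n\xi_i\xi_i^\top M^n .$$
The matrix $\sum_i\mathbb EY_i$ has norm at most $K$, and its quadratic form at $Uz$ is at least $K/16$. Applying (7) to scalar signals gives $\|Y_i\|\le2d\max_j|v_j^\top\xi_i|^2$. Hence $\rho=\mathbb E\max_i\|Y_i\|\le CL$.

We now use Rudelson's argument [23]. Symmetrization, the noncommutative Khintchine inequality and the bound $\sum Y_i^2\preceq\max_i\|Y_i\|\sum Y_i$ give
$$\mathbb E\Big\|\sum_i(Y_i-\mathbb EY_i)\Big\|\le C\big(\sqrt{\rho KL}+\rho L\big)\le CL^7 .$$
With probability $1-O(L^{-5})$ this norm is at most $K/32$. Then $\int_\Gamma f^2\ge cK$ for all admissible $z$.

**Its integral is small.** We have $\int_\Gamma f=\langle b,Uz\rangle$, where $b=\lambda\sum_{n<n_0}(M^\top)^nP\mathbf 1_J$. Invariance and (7) give $\mathbb E\|b\|^2\le2|J|\lambda n_0=2Kd$. So with probability $1-O(L^{-2})$, for all unit $z$,
$$\Big|\int_\Gamma f\Big|\le L\sqrt{Kd}\le CL^7\sqrt d .$$

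**It is spread out.** If $\Sigma$ has measure at most $s$, then $\|f\mathbf 1_\Sigma\|_*\le\sqrt2\|f\mathbf 1_\Sigma\|_2$. Testing (6) with $f\mathbf 1_\Sigma$ gives $\int_\Sigma f^2\le3$. The set $\{|f|>3/\sqrt s\}$ has measure at most $s$, because otherwise a subset of measure in $[s/2,s]$ would violate this bound. Therefore
$$cK\le\int_\Gamma f^2\le3+\frac3{\sqrt s}\int_\Gamma|f| ,$$
and so $\int_\Gamma|f|\ge cL^8\sqrt d$. It follows that $2\int_\Gamma f^-=\int_\Gamma|f|-\int_\Gamma f\ge cL^8\sqrt d$. Divide by $Kd$. ∎

**Lemma 4 (every trajectory makes progress).** *Assume the events of Lemmas 2 and 3. Let $\delta$ be a scale and let $n_*=\lceil L^{18}\rceil n_0$. If $\alpha_0>0$ and $\delta/2\le\sin\vartheta_0\le\delta$, then*
$$\cos\vartheta_{n_*}\ge(1+L^{-48}\delta^2)\cos\vartheta_0 .$$

*Proof.* Note that $\lambda n_*\le4L^{35}/\delta\le s$. Normalize $\|y_0\|=1$, and suppose that the claim fails. The ratio of the two cosines is the product of $\alpha_{n_*}/\alpha_0$ and $1/\|y_{n_*}\|$, both of which are at least one. Hence
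$$\lambda\sum_{n<n_*}\langle p,w_n\rangle\le L^{-48}\delta^2,\qquad\|y_{n_*}\|\ge1-L^{-48}\delta^2. \tag{9}$$
In particular, $\delta/3\le\|z_n\|\le\delta$ for all $n\le n_*$.

Regard $w=(w_n)_{n<n_*}$ as a signal, extended by zero, and put $h_n=Uz_n$. For $n<n_*$, (4) gives
$$h=\mathcal Fz_0+\mathcal Gw,\qquad w_n=2(\alpha_np+h_n)^- .$$
Wherever $w>0$ we have $w\le-2h$. So by (6),
$$\|w\|_2^2\le-2\langle w,h\rangle\le4\delta\|w\|_*+2g\|w\|_*^2 .$$

Let $\beta=\delta L^{-44}/\sqrt d$. By (a), the pairs $(i,n)$ with $p_i\le\beta$ and $n<n_*$ have measure at most $CdL^{-9}\le s$. By (9), the integral of $w$ over the remaining pairs is at most $L^{-48}\delta^2/\beta=\delta\sqrt s$. Thus $\|w\|_1\le\sqrt s(\|w\|_2+\delta)$, and
$$\|w\|_*^2\le3\|w\|_2^2+2\delta^2\le12\delta\|w\|_*+\tfrac12\|w\|_*^2+2\delta^2 .$$
This gives $\|w\|_*\le25\delta$.

Split the $n_*$ steps into blocks of length $n_0$. On one block, the restriction $w'$ of $w$ satisfies $\|w'\|_*\le25\delta L^{-9}$. Shift time so that this block starts at zero, in state $z'$. By (6), the state at its end is within $2\|w'\|_*$ of $M^{n_0}z'$. Hence $\|M^{n_0}z'\|\ge\delta/4\ge\|z'\|/4$. By Lemma 3, the average of $(\mathcal Fz')^-$ over $\Gamma$ is at least $c\delta L^{-4}/\sqrt d$.

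On the other hand, on this block $h=\mathcal Fz'+\mathcal Gw'$ and $h\ge-p-w'/2$. Therefore
$$(\mathcal Fz')^-\le p+w'/2+|\mathcal Gw'| .$$
On $\Gamma$, the first term is at most $\delta L^{-5}/\sqrt d$. Each of the other two has average at most $\|w'\|_*/\sqrt s\le25\delta L^{-5}/\sqrt d$. For $w'$, this holds because $\|w'\|_1\le\sqrt s\|w'\|_*$ and $Kd\ge s$. For $\mathcal Gw'$, test against its sign on $\Gamma$, a signal of $*$-norm at most $\sqrt2Kd/\sqrt s$. So the average of $(\mathcal Fz')^-$ is at most $51\delta L^{-5}/\sqrt d$, a contradiction. ∎

**Lemma 5 (no faster collapse).** *Let $\lambda\in[0,1]$ and $y(0)=\mathbf 1/\sqrt d$. With high probability, $\angle(y(t),p)\ge c/t$ for all $1\le t\le d/L^2$.*

*Proof.* Condition only on $R$ satisfying (b). Fix $t\in[1,2d/L^2]$ and a small absolute constant $c_1$. Let $l=\lceil c_1d/t\rceil$. Then $\theta_l\le10c_1/t$.

Let $q$ be uniform on the hemisphere $\{q_1\le0\}$ of the unit sphere in the first $2l+1$ coordinates. Let $\Lambda_q$ be the reflection that exchanges $e_1$ and $q$. It is a $C$-Lipschitz function of $q$, because $\|e_1-q\|\ge\sqrt2$. In Lemma 1 we may take $V=V_0\Lambda_q$, with $V_0$ an independent Haar matrix. Condition on $V_0$.

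The signs of $V_0q$ divide the hemisphere into at most $2\sum_{i\le2l}\binom{d-1}i\le2(ed/2l)^{2l}$ cells. On the first $2l+1$ coordinates, $R$ is within $\theta_l$ of the identity. So for $q,q'$ in one cell,
$$\|p-p'\|=\|q-q'\|,\qquad\|U-U'\|\le C\theta_l\|q-q'\| .$$

Call $q$ *fast* if $\langle p,y(0)\rangle\ge1/2$ and $\angle(y(t),p)\le\varepsilon$. Fast trajectories have norm at least $1/2$. For two fast points in one cell, (B2) gives
$$\|q-q'\|\le2\varepsilon+4t\|U-U'\|\le2\varepsilon+\tfrac12\|q-q'\| ,$$
provided $c_1$ is small enough. The fast points of a cell thus form a set of diameter at most $4\varepsilon$, which has probability at most $(C\varepsilon)^{2l}$.

The total probability of fast points is at most $(C\varepsilon d/l)^{2l}$. For $\varepsilon=c/t$ this is at most $4^{-l}\le e^{-cL^2}$. A union bound over dyadic $t$, together with (a) and the monotonicity of the angle, completes the proof. ∎

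**Proof of Theorem 1.** By (b), $\theta_1\le CL/d$. Hence $\gamma(d+1)\le1$.

*Upper bound for $t\le d$.* First let $\lambda\ge d^{-5}$. A nonnegative input has $\cos\vartheta_0\ge p_{\min}\ge d^{-2}$. Apply Lemma 4 repeatedly, each time at the scale of the current angle. An application takes time at most $4L^{35}/\delta$ and raises $\log\cos\vartheta$ by at least $L^{-48}\delta^2/2$.

At scale 1 we have $\log\cos\vartheta\ge-2L$. At smaller scales we have $\log\cos\vartheta\ge-\delta^2$. So the applications at scale $\delta$ take total time at most $CL^{84}/\delta$. Summing over scales gives
$$\Delta(t)\le CL^{84}/t\qquad(1\le t\le d). \tag{10}$$
If $0\le\lambda<d^{-5}$, compare with the step $d^{-5}$. By (B3), trajectories from a unit input differ by $O(d^{-4})$ up to time $d$. Their norms are at least $d^{-2}$, so (10) persists.

*Upper bound for $t\ge d$.* Put $a=2\sin(\theta_1/2)\|z_n\|$. Then $\|(U-I)z_n\|\ge a$, which implies $\|r_n\|^2\ge a^2-2a\|w_n\|$. Also $\langle p,w_n\rangle\ge p_{\min}\|w_n\|$.

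From time $d$ on, (10) and (a) give $\theta_1\tan\vartheta_n\le p_{\min}$, and so $a\le\alpha_np_{\min}$. Then (5) yields
$$\|z_{n+1}\|^2\le\|z_n\|^2-\lambda(1-\lambda)a^2=e^{-2\gamma\lambda}\|z_n\|^2 .$$
For the flow, start this estimate at $y(d)$ and let $\lambda\to0$. Since $\alpha_n$ is nondecreasing, we obtain $\Delta(t)\le CL^{84}d^{-1}e^{-\gamma t}$.

*Lower bound.* Lemma 5 covers $t\le d/L^2$. For later times, take $y(0)=p+z$, where $z$ lies in the invariant plane of angle $\theta_1$ and $\|z\|=1/(dL^2)$. Every vector of at most this length in that plane has entries bounded by $C\nu/(dL^2)<p_{\min}$. So the input is positive and $w$ vanishes forever. It follows that
$$\tan\angle(y(t),p)\ge e^{-\gamma t}/(dL^2).$$
Since $1/t+1/d\le2L^2/d$ in this range, the theorem follows. ∎

## 10 Proofs of Theorem 2 and Corollary 4.2

**Proof of Theorem 2.** The lower bound is Lemma 5. For the upper bound, condition on $p$ satisfying (a), so that $\alpha_n\ge1/2$. By (B3) we may assume $\lambda\ge d^{-1/2}$, at the cost of an error $O(d^{-3/10})$. It then suffices to follow $n_1=\lceil d^{7/10}\rceil$ steps.

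Let $U'=U|_{p^\perp}$. Comparing the Weyl eigenvalue densities in dimensions $d$ and $d-1$ [19] shows that $U'$ has density proportional to $\det(I-U')$ with respect to Haar measure on $\mathcal O(p^\perp)$. This determinant is the alternating sum of the characters of the $d$ exterior powers, which are distinct irreducible representations. Its Haar mean is therefore 1, and its second moment is $d$. By Cauchy–Schwarz, it suffices to prove the bound for Haar $U'$, with failure probability $o(1/d)$.

Choose orthonormal vectors $f_1,f_2,\ldots$ in $p^\perp$ successively, so that $z_n\in\operatorname{span}(f_1,\dots,f_{n+1})$ and $f_{n+1}$ is determined by $Uf_1,\dots,Uf_n$. Given these images, $Uf_{n+1}$ is uniform on the unit sphere of their orthogonal complement in $p^\perp$. Hence all $Uz_n$ with $n<n_1$ lie in a uniformly distributed $n_1$-dimensional subspace of $p^\perp$. Realize it as the range of $PG$, where $G$ is a standard Gaussian $d\times n_1$ matrix.

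For dyadic $\delta\in[d^{-1/5},1]$, let $J'=\{i:\delta/200<\sqrt d\,p_i\le\delta/100\}$. By (a), $|J'|\ge c\delta d$, which is much larger than $n_1$. By the VC inequality for half-spaces and the Gaussian norm bound, the following holds with probability $1-e^{-cd^{4/5}}$. We have $\|G\|\le3\sqrt d$, and for every such $\delta$ and every unit vector $a$, at least $|J'|/10$ indices in $J'$ satisfy $(Ga)_i\le-1$.

At those indices, $(PGa)_i\le-1+3\sqrt d\,p_i\le-1/2$. So if $\|z_n\|\ge\delta$, then $(Uz_n)_i\le-\delta/(6\sqrt d)$ for at least $c\delta d$ indices in $J'$. Each of them has $w_n(i)\ge\delta/(4\sqrt d)$. Hence $\langle p,w_n\rangle\ge c\delta^3$, and (5) gives
$$\|z_{n+1}\|^2\le\|z_n\|^2-c\lambda\|z_n\|^3\qquad\text{whenever }\|z_n\|\ge2d^{-1/5}.$$
Thus $1/\|z_n\|$ grows by at least $c\lambda$ per step until this threshold is reached. This proves $\angle(y(t),p)\le C/t$ for $1\le t\le d^{1/5}$. ∎

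**Proof of Corollary 4.2.** Let $m=\lfloor n/2\rfloor$. By (4) and the monotonicity of $\|r_n\|$,
$$\lambda(1-\lambda)(n-m)\|r_n\|^2\le\|y_m\|^2-\|y_n\|^2\le\|y_m\|^2-\alpha_m^2=\|z_m\|^2 .$$
The same inequality holds for the flow in the limit $\lambda\to0$. Now apply (10). For bounded $t$, the trivial bound $\|r_n\|\le2\|y_0\|$ suffices. ∎
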